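# The privacy–fairness–accuracy trade-off in non-interactive federated classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much accuracy is lost when a classifier must be both private and fair? We answer this question, up to logarithmic factors, for nonparametric classification under non-interactive federated differential privacy. Each of $S$ servers holds $N$ records in dimension $d\ge2$ and sends one $\epsilon$-private message. The classifier must have demographic disparity at most $\alpha$. For $\beta$-smooth regression functions with $\beta\ge1$, margin exponent one and $N^{-\beta/(2\beta+d)}\lesssim\epsilon\le1$, the minimax excess risk is
$$
(SN)^{-\frac{2\beta}{2\beta+d}}+(SN^2\epsilon^2)^{-\frac{\beta}{\beta+d}}+(SN)^{-\frac12}+n_*^{-\frac{2}{d+3}}+(n_*\alpha^2)^{-\frac{2}{d-1}},\qquad n_*=SN^2\epsilon^2\,N^{\frac{(\beta-1)(d-1)}{2\beta+d}},
$$
for $\alpha$ down to the sampling error $(SN)^{-1/2}$. The last two terms are a joint cost of privacy and fairness. The extra power of $N$ in $n_*$ is the value of what a single server can learn about the orientation of the decision boundary. If disparity must be controlled at the level of the sampling error, the risk has a floor that, up to logarithms, does not depend on the number of servers. The rate is attained with pure differential privacy, also when the servers have different feature distributions.

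## 1 Introduction

Hospitals, banks and public agencies often wish to train one decision rule on records that none of them may share. The messages leaving each institution must protect the individuals in its data, and the resulting rule must treat protected groups alike. A basic question is whether these requirements simply add their costs or make each other more expensive.

The cost of differential privacy (DP; Dwork et al., 2006) alone is well understood in this setting. Minimax rates are known for federated nonparametric regression (Cai et al., 2024) and classification (Auddy et al., 2026a; see Berrett and Butucea, 2019, for one record per server). One message from each server attains them.

The cost of fairness alone is also understood. Under a bound on demographic disparity, the best classifier thresholds the regression function at group-specific levels (Menon and Williamson, 2018; Zeng et al., 2024a). Zeng et al. (2024b) find minimax rates for estimating it, and Hou and Zhang (2024) study classifiers that meet a fairness constraint with high probability.

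Less is known about the combination. Private training can widen gaps between groups (Bagdasaryan et al., 2019), and exact fairness can be incompatible with pure DP (Cummings et al., 2019). Approximate fairness is achievable with a trusted curator (Jagielski et al., 2019).

Our starting point is Xue and Yu (2026), who pose fair classification under non-interactive federated DP. They bound a fairness-aware excess risk by four terms, in which fairness enters only through the parametric error of estimating a threshold. They give no lower bound. Moreover, their threshold step evaluates the pooled regression estimator on each server's data, so that estimator has to be sent back to the servers. What is achievable in the non-interactive model itself is left open.

The difficulty is that a server must report how much mass lies on each side of a boundary that will be chosen only after it has spoken. With one record per server, limits on non-interactive protocols are known for linear queries (Edmonds et al., 2020), margin learning (Dagan and Feldman, 2020) and quadratic functionals (Butucea et al., 2023). Those arguments rely on the law of a message being comparable under all data distributions. This fails for a server with many records, which can learn part of the boundary and tailor its message to it. Auddy et al. (2026b) study a different obstruction, in which the servers hold different features of the same individuals.

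### 1.1 List of contributions

- We determine the minimax excess risk as a function of $S$, $N$, $\epsilon$ and $\alpha$ (Corollary 3). For small $\alpha$, privacy and fairness enter through the product $\epsilon\alpha$. For fixed $\alpha$, the formula tells exactly how many records per server make the joint cost negligible.

- We construct an optimal protocol (Algorithm 1 and Theorem 1). Each server summarises its data in coordinates given by its own private estimate of the regression function. The output has disparity at most $\alpha$ with high probability, with no additive slack.

- We prove a matching lower bound for arbitrary $(\epsilon,\delta)$-private messages with shared randomness (Theorem 2). It shows that no other use of a server's records does better than estimating the local orientation of the boundary.

**Notation.** Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the dimension and the parameters of the distribution class. Put $\Lambda=\log(10SN)$. The subscript in $\lesssim_{\log}$ and $\asymp_{\log}$ allows an additional fixed power of $\Lambda$.

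The class $\mathcal H^\beta(B)$ consists of functions on $[0,1]^d$ whose derivatives of order less than $\beta$ are bounded by $B$, and whose derivatives of order $\lceil\beta\rceil-1$ are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $B$. To *round down* a number is to replace it by the largest power of two not exceeding it. Dyadic cubes of a given side partition $[0,1]^d$, and $\iota_Q$ rescales a cube or interval $Q$ affinely to the unit one. We write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

## 2 Problem formulation

### 2.1 Setup and federated differential privacy

A record is a triple $(X,A,Y)\in[0,1]^d\times\{0,1\}^2$ of features, sensitive attribute and label. Server $s\in\{1,\dots,S\}$ holds a dataset $D_s$ of $N$ records. Unless stated otherwise, all records are independent with law $P$. Let $\pi_a=\mathbb P(A=a)$, let $p_a$ be the density of $X$ given $A=a$, and let $\eta_a(x)=\mathbb P(Y=1\mid X=x,A=a)$.

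**Definition 1** (Non-interactive federated differential privacy, FDP). A protocol consists of a public random seed, messages $Z^s\sim\mathsf Q_s(\cdot\mid D_s)$ drawn independently given the data and the seed, and a classifier computed from the messages and the seed. It is $(\epsilon,\delta)$-FDP if, for every seed, server $s$, event $E$ and datasets $D,D'$ differing in one record,
$$\mathsf Q_s(E\mid D)\le e^\epsilon\,\mathsf Q_s(E\mid D')+\delta .$$

### 2.2 Fairness-aware classification

A randomised classifier $f$ predicts $1$ at $(x,a)$ with probability $f(x,a)$. Its misclassification probability is $R(f)$, and its demographic disparity is
$$\mathrm{DD}(f)=\mathbb E\{f(X,1)\mid A=1\}-\mathbb E\{f(X,0)\mid A=0\}.$$
The benchmark is $R^*_\alpha=\inf\{R(f):|\mathrm{DD}(f)|\le\alpha\}$.

For $\tau\in\mathbb R$, let $T_a(\tau)=1/2+\tau(2a-1)/(2\pi_a)$ and $f_\tau(x,a)=\mathbb 1\{\eta_a(x)\ge T_a(\tau)\}$. Since $R(f)-R(f_\tau)=\sum_a\pi_a\int(f-f_\tau)(1-2\eta_a)p_a$, we have
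$$
R(f)-R(f_\tau)=d_\tau(f)+\tau\{\mathrm{DD}(f_\tau)-\mathrm{DD}(f)\},\qquad d_\tau(f)=2\sum_a\pi_a\int|f-f_\tau|\,|\eta_a-T_a(\tau)|\,p_a. \tag{1}
$$
Hence $R(f_{\tau^*})=R^*_\alpha$ whenever
$$|\mathrm{DD}(f_{\tau^*})|\le\alpha\quad\text{and}\quad\tau^*\,\mathrm{DD}(f_{\tau^*})=|\tau^*|\alpha.\tag{2}$$
In that case $d_{\tau^*}$ is the fairness-aware excess risk of Zeng et al. (2024b). For a classifier that meets the constraint, it is at most $R(f)-R^*_\alpha$.

**Definition 2** (Minimax excess risk). A classifier $f$ is *$\kappa$-optimal* for $P$ if $|\mathrm{DD}(f)|\le\alpha$ and $R(f)\le R_\alpha^*+\kappa$. For a class $\mathcal P$, let $\mathcal E(\mathcal P)$ be the infimum of those $\kappa$ for which some $(\epsilon,\delta)$-FDP protocol returns a $\kappa$-optimal classifier with probability at least $0.9$ under every $P\in\mathcal P$.

## 3 A non-interactive private classifier under demographic disparity

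Let $h$ be $N^{-1/(2\beta+d)}$ rounded down, the usual bandwidth for a single server. Algorithm 1 has one tuning parameter, a power of two $\Delta\le h^\beta$. Let $H$ and $\ell$ be $\Delta^{1/\beta}$ and $\Delta/h^{\beta-1}$ rounded down, so that $\Delta\le\ell\le H\le h$. The algorithm has three components.

**Local polynomial fits.** For a dyadic cube $Q$, let $U_Q(x)$ be the vector of monomials of degree less than $\beta$ in $\iota_Q(x)$. A matrix $\widehat\Sigma$ and a vector $\widehat\gamma$ define a *fit* $\widehat\vartheta^\top U_Q$ on $Q$, where $\widehat\vartheta$ minimises $\|\widehat\Sigma\vartheta-\widehat\gamma\|_2$ over $\|\vartheta\|_2\le C_\vartheta$. The constant $C_\vartheta$ is large enough to admit the Taylor polynomials of all functions in $\mathcal H^\beta(B)$. Every fit takes values in $(-C_0,C_0)$ for an integer constant $C_0$.

**Features aligned with a pilot.** Each server computes a pilot estimate $\widetilde\eta^s_a$ from its own data. Its *features* for group $a$ are the functions
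$$\varphi(x)=\mathsf m\big(\iota_Q(x),\iota_I(\widetilde\eta_a^s(x))\big)\,\mathbb 1\{x\in Q,\ \widetilde\eta^s_a(x)\in I\}.$$
Here $Q$ is a dyadic cube of side at least $\ell$, and $I\subset[-C_0,C_0)$ is a dyadic interval with length in $[\Delta,1]$. The function $\mathsf m$ is a monomial of degree at most $m=\lceil\beta\rceil\lceil2\Lambda\rceil$ in $d+1$ variables. Features take values in $[0,1]$, and at most $M=\{1+\log_2(1/\Delta)\}^2(m+1)^{d+1}$ of them are non-zero at any point.

**Soft thresholds.** Let $\Phi(v)$ equal $0$ for $v\le-\Lambda$, $1$ for $v\ge\Lambda$, and $1/(1+e^{-v})$ in between. Put $w=C_w\Lambda\Delta$ for a large constant $C_w$. Given the pooled estimate $\widetilde\eta_a$, the *candidates* for group $a$ are the constants $0$ and $1$ and the functions
$$f_{a,t}=\Phi\{(\widetilde\eta_a-t)/w\},\qquad t\in w\mathbb Z,\quad|t|\le1+(\Lambda+2)w.$$

---

**Algorithm 1** (Pilot-Fair). Each server takes disjoint training and calibration samples of size $n=\lfloor N/2\rfloor$. Its single message consists of the releases in S1 and S2. All noise variables are independent.

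**S1. Regression, at server $s$.** For each group $a$ and each dyadic cube $Q$ of side $h$ or $H$, form $\sum_iU_Q(X_i)U_Q(X_i)^\top$ and $\sum_iY_iU_Q(X_i)$ over training records with $X_i\in Q$ and $A_i=a$. Release every entry with Laplace noise of scale $C_U/\epsilon$, where the constant $C_U$ bounds the $\ell_1$-sensitivity of the collection. Let $\widetilde\eta_a^s$ be the fit from these releases on the cubes of side $h$.

**S2. Calibration, at server $s$.** For each $a,y\in\{0,1\}$ and each feature $\varphi$ for group $a$, use the calibration records to release
$$V^s_{\varphi,a,y}=\sum_i\varphi(X_i)\mathbb 1\{A_i=a,Y_i=y\}+\mathrm{Lap}(2M/\epsilon).$$

**S3. Selection, at the central server.**

**S3.1** Sum the releases for side $H$ over the servers, and let $\widetilde\eta_a$ be the resulting fit.

**S3.2** For each candidate $f$ for group $a$ and each $s$, let $c^s$ be the vector of least $\ell_2$-norm such that $\|f-\sum_\varphi c^s_\varphi\varphi\|_\infty\le(SN)^{-1}$. Discard $f$ if no such vector exists for some $s$. Otherwise set, for a large constant $C_r$,
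$$
\widehat\mu_{a,y}(f)=\frac1{Sn}\sum_{s,\varphi}c^s_\varphi V^s_{\varphi,a,y},\qquad r_a(f)=C_r\Lambda\bigg\{\frac1{\sqrt{SN}}+\frac{M}{SN\epsilon}\Big(\sum_s\|c^s\|_2^2\Big)^{1/2}\bigg\}.
$$

**S3.3** Let $\widehat\pi_a=\max\{B^{-1},\sum_y\widehat\mu_{a,y}(1)\}$. For a pair $f=(f^0,f^1)$ of retained candidates, set
$$\widehat R(f)=\sum_a\{\widehat\mu_{a,0}(f^a)+\widehat\mu_{a,1}(1)-\widehat\mu_{a,1}(f^a)\},\qquad\widehat{\mathrm{DD}}(f)=\sum_{a,y}\frac{2a-1}{\widehat\pi_a}\,\widehat\mu_{a,y}(f^a),$$
and $\mathrm{err}(f)=2B\sum_a\{r_a(f^a)+r_a(1)\}$. Extend all three linearly to mixtures of pairs.

**Output** a mixture $\widetilde f$ minimising $\widehat R+\mathrm{err}$ subject to $|\widehat{\mathrm{DD}}|+\mathrm{err}\le\alpha$. If this linear programme is infeasible, output $\widetilde f\equiv0$.

---

*Remark 1.* A pilot may be far less accurate than the pooled estimate, but its gradient is correct to order $h^{\beta-1}$. On a cube of side $\ell$, it therefore differs from $\eta_a$ by a constant, up to an error of order $\Delta$. The central server can supply that constant later. The boundary meets about $\ell^{1-d}$ such cubes, and only these need separate noisy summaries.

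*Remark 2.* Noisy dyadic trees are due to Dwork et al. (2010) and Chan et al. (2011), and Xue and Yu (2026) apply them to fair thresholds. Step S3.2 is a factorisation mechanism (Edmonds et al., 2020) combined with polynomial approximation (as in Thaler et al., 2012). Geometric factorisations for halfspace queries appear in Muthukrishnan and Nikolov (2012). Here each server learns its own factorisation.

## 4 Theoretical properties

### 4.1 Assumptions

Fix $d\ge2$, $\beta\ge1$ and $B\ge20$. The following are required for both groups.

**Assumption 1** (Groups and features). We have $\pi_a\ge B^{-1}$ and $B^{-1}\le p_a\le B$.

**Assumption 2** (Smoothness). We have $\eta_a\in\mathcal H^\beta(B)$.

**Assumption 3** (Margin). There is a $\tau^*$ satisfying (2), with $T_a^*=T_a(\tau^*)\in[0,1]$, such that $\mathbb P(|\eta_a(X)-T_a^*|\le v\mid A=a)\le Bv$ for all $v>0$.

Let $\mathcal P$ be the class of distributions satisfying these assumptions. For $\nu\ge1$, let $\mathcal P_\nu\subset\mathcal P$ be the subclass with $p_0,p_1\in\mathcal H^\nu(B)$.

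Assumption 1 is the strong density condition of Audibert and Tsybakov (2007), also used by Zeng et al. (2024b) and Auddy et al. (2026a). Xue and Yu (2026) additionally take $\nu=\beta$. Assumption 3 fixes the margin exponent at one, which is its value when the gradient of $\eta_a$ does not vanish on the decision boundary.

Throughout, the privacy parameters satisfy
$$B^{-1}N^{-\beta/(2\beta+d)}\le\epsilon\le1,\qquad0\le\delta\le(SN)^{-1}.\tag{3}$$
Any fixed $\epsilon\le1$ is covered, for all $N$, by taking $B$ large enough. Define
$$
\rho=(SN)^{-\frac{\beta}{2\beta+d}}+(SN^2\epsilon^2)^{-\frac{\beta}{2\beta+2d}},\qquad n_*=SN^2\epsilon^2N^{\frac{(\beta-1)(d-1)}{2\beta+d}},
$$
$$
\Delta_1=n_*^{-\frac1{d+3}},\qquad\Delta_2=(n_*\alpha^2)^{-\frac1{d-1}},\qquad\Psi=\rho^2+(SN)^{-1/2}+\Delta_1^2+\Delta_2^2 .
$$

### 4.2 Privacy, fairness and excess risk control

**Theorem 1.** *There is a constant $C_1$ with the following property. Let $N\ge2$ and $\alpha\ge C_1\Lambda^{d+6}(SN)^{-1/2}$. Let $\Delta$ be $\min\{h^\beta,\ \rho+\Delta_1+C_1\Lambda^{2d+12}\Delta_2\}$ rounded down.*

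1. *Algorithm 1 is $(\epsilon,0)$-FDP.*
2. *For every $P\in\mathcal P$, with probability at least $1-(10SN)^{-1}$,*
$$|\mathrm{DD}(\widetilde f)|\le\alpha\quad\text{and}\quad R(\widetilde f)-R_\alpha^*\lesssim_{\log}\Psi .$$
3. *Suppose instead that server $s$ samples from $P_s$, where the $P_s$ satisfy Assumption 1 and share the regression functions $\eta_a$. If $P=S^{-1}\sum_sP_s$ belongs to $\mathcal P$, then part 2 holds for this $P$.*

The proof is in Appendix A. Softening the threshold costs about $\Delta^2$ in risk. By Remark 1, the privacy noise in the estimated disparity is about
$$(SN^2\epsilon^2\ell^{d-1})^{-1/2}\asymp(n_*\Delta^{d-1})^{-1/2}.$$
Balancing these two quantities gives $\Delta_1$. Requiring the noise to stay below $\alpha$ gives $\Delta_2$.

### 4.3 Minimax lower bound

**Theorem 2.** *Let $N\ge1$, $\nu\ge1$ and $\alpha_\nu=n_*^{-(1+\nu)/(2\nu+d+1)}$. There are constants $c,C_2>0$ such that the following hold.*

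1. *If $(SN)^{-1/2}\le\alpha\le1/4$, then*
$$\mathcal E(\mathcal P_\nu)\gtrsim_{\log}\rho^2+(SN)^{-1/2}+\alpha_\nu+\Delta_2^2\,\mathbb 1\{C_2\Lambda^{5+5\nu}\alpha\le\alpha_\nu\}.$$
2. *In the same range, $\mathcal E(\mathcal P_1)\gtrsim_{\log}\Psi$.*
3. *If $0\le\alpha\le c(SN)^{-1/2}$, then $\mathcal E(\mathcal P_\nu)\ge c$.*

The proof, in Appendix B, tilts the boundary at random on patches of side $h$, by amounts that a single server cannot detect. A thin oscillating ridge in the density then moves mass across the boundary, in one of two directions. An accurate fair classifier must respond to this direction.

A random phase makes the direction invisible in any one server's raw data, so a message can help only by carrying information about the ridge itself. We bound that information one patch at a time. For locally private messages, bounds in terms of a single bounded test function are due to Duchi et al. (2018). The proof recovers a bound of this form for a server with $N$ records.

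**Corollary 3.** *Let $N\ge2$ and $C_1\Lambda^{d+6}(SN)^{-1/2}\le\alpha\le1/4$. Then*
$$
\mathcal E(\mathcal P)\asymp_{\log}(SN)^{-\frac{2\beta}{2\beta+d}}+(SN^2\epsilon^2)^{-\frac{\beta}{\beta+d}}+(SN)^{-\frac12}+n_*^{-\frac2{d+3}}+(n_*\alpha^2)^{-\frac2{d-1}}.\tag{4}
$$
*The same rate holds for $\mathcal P_1$. It also holds for $\mathcal P_\nu$ whenever $C_2\Lambda^{5+5\nu}\alpha\le\alpha_\nu$.*

The corollary combines the two theorems. For its last claim, note that $\alpha\le\alpha_\nu\lesssim\alpha_1$ implies $\Delta_2\gtrsim\Delta_1$.

The first three terms of (4) are the costs of classification, privacy and fairness. The last two vanish without privacy, since the second term of $r_a(f)$ is then absent. They also vanish if $\widetilde\eta_a$ is sent back and used as the pilot, since the proof of Lemma 5 then needs only one cube. They are thus the joint cost of the two constraints in the non-interactive model. We draw three consequences.

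**The three-way trade-off.** When $\alpha<n_*^{-2/(d+3)}$, the joint cost is
$$N^{-\frac{2(\beta-1)}{2\beta+d}}\big(\sqrt S\,N\,\epsilon\,\alpha\big)^{-\frac4{d-1}}.$$
Halving the permitted disparity has the same effect on it as halving the privacy budget. The leading factor is the squared rate at which one server estimates $\nabla\eta_a$.

**Saturation.** By Theorem 2, the smallest disparity level compatible with non-trivial accuracy is of order $(SN)^{-1/2}$. At this level, up to logarithms, the last term of (4) equals
$$N^{-\frac{2(\beta-1)}{2\beta+d}}(N\epsilon^2)^{-\frac2{d-1}},$$
which does not depend on $S$. Beyond this point, further servers cannot improve accuracy while disparity is kept at the pooled sampling error. Since the exponent in $\alpha_\nu$ is less than $1/2$, the same floor holds over every $\mathcal P_\nu$ once $S$ exceeds a large enough power of $N$. In particular, it holds under the density smoothness assumed by Xue and Yu (2026).

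**When one message is enough.** Fix $\epsilon$ and $\alpha$. If $\beta\le2d/(d+1)$, the joint cost never exceeds the order of the second term. If $\beta\ge d$, the first three terms are of order $(SN)^{-1/2}$, and the joint cost is at most of this order exactly when
$$S\lesssim N^{\frac{5-d}{d-1}+\frac{4(\beta-1)}{2\beta+d}}.$$
For $d=\beta=5$, the threshold is $S\asymp N^{16/15}$. For bounded $N$, the rate is $S^{-2/(d+3)}$, however large $\beta\ge d$ may be.

## 5 Conclusion

We have determined the minimax excess risk of fair classification when each server sends one private message. Privacy and fairness have a joint cost, and it is governed by how well a single server can estimate the orientation of the decision boundary.

Several cases remain open. We do not treat privacy budgets below the range (3), where a server can no longer release a pilot at its non-private accuracy. We also do not treat unequal sample sizes or other margin exponents. For densities smoother than Lipschitz and $\alpha$ above $\alpha_\nu$, our bounds need not match. Finally, the logarithmic factors have not been optimised, and the high polynomial degree makes Algorithm 1 a proof of attainability rather than a practical method.

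# Appendices

Appendices A and B prove Theorems 1 and 2. Appendix C states the standard facts they use. Condition (3) gives $N\epsilon\gtrsim h^{-(\beta+d)}$ and $N\epsilon^2\gtrsim h^{-d}$, and therefore
$$\rho\lesssim h^\beta,\qquad n_*h^{\beta(d-1)}\asymp SN^2\epsilon^2h^{d-1}\gtrsim SN.\tag{5}$$

## A Theoretical guarantee for Algorithm 1

We work in the setting of part 3 of Theorem 1, which contains that of part 2. By (5), $\Delta\gtrsim\rho\ge(SN)^{-1/2}$. Hence $M\lesssim\Lambda^{d+3}$, and the numbers of cubes and candidates are polynomial in $SN$.

### A.1 Privacy guarantee

Step S1 is a Laplace mechanism applied to the training sample. Given its output, the features are fixed, and S2 is a Laplace mechanism applied to the calibration sample, with $\ell_1$-sensitivity at most $2M$. The density of the message is the product of these two densities. Changing one record changes only one factor, by a ratio of at most $e^\epsilon$. ∎

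### A.2 Disparity control

Condition on the releases in S1, which fix all candidates and coefficient vectors. Let $\mu_{a,y}(f)=\mathbb E_P[f(X)\mathbb 1\{A=a,Y=y\}]$. The difference $\widehat\mu_{a,y}(f)-\mu_{a,y}(f)$ has three parts:

- a centred average of $Sn$ independent variables in $[0,1]$;
- an approximation error of at most $(SN)^{-1}$;
- a linear combination of Laplace variables.

Hoeffding's inequality, Fact 2 and a union bound show that $|\widehat\mu_{a,y}(f)-\mu_{a,y}(f)|\le r_a(f)$ for all $a$, $y$ and retained $f$, with probability at least $1-e^{-\Lambda}/2$.

If $0\le\mu\le\pi$ and $\widehat\pi\ge B^{-1}$, then $|\widehat\mu/\widehat\pi-\mu/\pi|\le B(|\widehat\mu-\mu|+|\widehat\pi-\pi|)$. On the above event, every mixture therefore satisfies
$$|\widehat R-R|\le\mathrm{err},\qquad|\widehat{\mathrm{DD}}-\mathrm{DD}|\le\mathrm{err}.\tag{6}$$
Thus $|\mathrm{DD}(\widetilde f)|\le\alpha$, whether or not the programme is feasible. ∎

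### A.3 Excess risk control

Work on the intersection of (6) and the event of Lemma 4 below. Take $C_w$ large enough that $\|\widetilde\eta_a-\eta_a\|_\infty\le w$.

**Step 1: a mixture with the optimal disparity.** Choose grid points $t_a^\pm$ with
$$(\Lambda+1)w\le\pm(t_a^\pm-T_a^*)\le(\Lambda+2)w.$$
Then $f_{a,t_a^+}\le f_{\tau^*}(\cdot,a)\le f_{a,t_a^-}$, and the three functions agree outside
$$\mathcal B_a=\{x:|\eta_a(x)-T_a^*|\le(2\Lambda+3)w\}.$$
In each group, some mixture of these two candidates has the same acceptance probability as $f_{\tau^*}$. The resulting classifier $g$ has $\mathrm{DD}(g)=\mathrm{DD}(f_{\tau^*})$. By (1) and Assumption 3,
$$R(g)-R^*_\alpha=d_{\tau^*}(g)\lesssim\Lambda^2w^2.$$

**Step 2: the size of the error bounds.** By Lemma 5 below, the candidates $0$, $1$ and $f_{a,t_a^\pm}$ are retained, and every pair formed from them has
$$\mathrm{err}\le r:=C\Lambda^{d+6}\{(SN)^{-1/2}+(n_*\Delta^{d-1})^{-1/2}\}.$$
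If the minimum defining $\Delta$ is $h^\beta$, then $(n_*\Delta^{d-1})^{-1/2}\lesssim(SN)^{-1/2}$ by (5). Otherwise we use
$$(n_*\Delta^{d-1})^{-1/2}=\Delta_1^2(\Delta_1/\Delta)^{(d-1)/2}=\alpha(\Delta_2/\Delta)^{(d-1)/2}.$$
In both cases $r\lesssim_{\log}\Psi$, and $r\le\alpha/4$ when $C_1$ is large.

**Step 3: feasibility.** Suppose $\mathrm{DD}(g)\ge0$, the other case being symmetric. Let $g'=(1-2r)g+2r\mathbb 1\{a=0\}$. Then $-2r\le\mathrm{DD}(g')\le\alpha-2r$, so $|\mathrm{DD}(g')|\le\alpha-2r$. By (6), $g'$ is feasible, and
$$R(\widetilde f)\le\widehat R(g')+\mathrm{err}(g')\le R(g')+2r\le R_\alpha^*+C\Lambda^2w^2+4r.$$
Since $w^2\lesssim_{\log}\Psi$, Theorem 1 follows. ∎

#### A.3.1 Upper bound on the regression errors

**Lemma 4.** *With probability at least $1-e^{-\Lambda}/2$, the following hold for all $a$ and $s$. First, $\|\widetilde\eta_a-\eta_a\|_\infty\lesssim\Lambda\Delta$. Second, the oscillation of $\widetilde\eta_a^s-\eta_a$ on every dyadic cube of side $\ell$ is at most $C\Lambda\Delta$.*

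*Proof.* Consider a fit that uses $S'$ servers and a cube $Q$ of side $k$, where $(S',k)$ is $(1,h)$ or $(S,H)$. Divide $\widehat\Sigma$ and $\widehat\gamma$ by $S'nk^d$, which leaves the fit unchanged, and call their expectations $\Sigma$ and $\gamma$. By Bernstein's inequality, Fact 2 and a union bound, all entries of $\widehat\Sigma-\Sigma$ and $\widehat\gamma-\gamma$ are bounded in absolute value by
$$C\Lambda\{(S'Nk^d)^{-1/2}+(\sqrt{S'}N\epsilon k^d)^{-1}\}\lesssim\Lambda k^\beta .$$
The last inequality uses (3) when $k=h$, and $H^\beta\asymp\Delta\gtrsim\rho$ when $k=H$.

Let $\vartheta^\top U_Q$ be the Taylor polynomial of $\eta_a$ at a corner of $Q$. On $Q$, its remainder is $O(k^\beta)$ and has Lipschitz constant $O(k^{\beta-1})$. Hence $\|\Sigma\vartheta-\gamma\|_2\lesssim k^\beta$, and
$$\|\widehat\Sigma\widehat\vartheta-\widehat\gamma\|_2\le\|\widehat\Sigma\vartheta-\widehat\gamma\|_2\lesssim\Lambda k^\beta .$$
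Both coefficient vectors are bounded, so $\|\Sigma(\widehat\vartheta-\vartheta)\|_2\lesssim\Lambda k^\beta$. Assumption 1 bounds the eigenvalues of $\Sigma$ below, giving $\|\widehat\vartheta-\vartheta\|_2\lesssim\Lambda k^\beta$.

The error of the fit on $Q$ is thus $O(\Lambda k^\beta)$, with Lipschitz constant $O(\Lambda k^{\beta-1})$. The claims follow from $H^\beta\le\Delta$ and $\ell h^{\beta-1}\le\Delta$. ∎

#### A.3.2 Upper bound on $\|c^s\|_2$

**Lemma 5.** *On the event of Lemma 4, the candidates $0$, $1$ and $f_{a,t}$ with $|t-T_a^*|\le(\Lambda+2)w$ are retained, and $\|c^s\|_2^2\lesssim\Lambda^4\ell^{1-d}$ for every $s$.*

*Proof.* The indicator of a dyadic cube of side at least $\ell$ is a sum of $2C_0$ features. This settles the constants. Let $f=f_{a,t}$.

**Step 1: a partition.** Call a dyadic cube *active* if it meets $\mathcal B_a$. Since $\eta_a$ is Lipschitz and $\Delta\le\ell$, an active cube of side $k\ge\ell$ lies in $\{|\eta_a-T_a^*|\le C\Lambda^2k\}$. By Assumptions 1 and 3, there are $O(\Lambda^2k^{1-d})$ such cubes.

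Starting from $[0,1]^d$, subdivide active cubes until they have side $\ell$. Because $d\ge2$, the resulting partition has $O(\Lambda^2\ell^{1-d})$ cubes. On an inactive cube, $f$ is identically $0$ or identically $1$, by continuity of $\eta_a$.

**Step 2: an active cube $Q$ of side $\ell$.** Since $\ell\le H\le h$, the function $\widetilde\eta_a-\widetilde\eta_a^s$ is a polynomial on $Q$ of degree less than $\beta$. Its oscillation is $O(\Lambda\Delta)$ by Lemma 4. Write $\|q\|$ for the sum of the absolute coefficients of a polynomial $q$. By equivalence of norms,
$$\widetilde\eta_a-\widetilde\eta_a^s=\gamma_Q+q_Q(\iota_Q(x))\quad\text{on }Q,$$
where $\gamma_Q$ is a constant and $\|q_Q\|\le w/4$ for large $C_w$.

Let $I$ be a dyadic interval of length $\Delta$. On the set $\{x\in Q:\widetilde\eta_a^s(x)\in I\}$,
$$\frac{\widetilde\eta_a-t}{w}=v_I+q,\qquad v_I=\frac{\inf I+\gamma_Q-t}{w},\qquad q=\frac{\Delta\,\iota_I(\widetilde\eta_a^s(x))+q_Q(\iota_Q(x))}{w}.$$
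As a polynomial in the $d+1$ rescaled variables, $\|q\|\le1/2$. There are three kinds of intervals.

- If $v_I\le-\Lambda-1$, then $f=0$.
- If $v_I\ge\Lambda+1$, then $f=1$. The union of these intervals is a union of $O(\Lambda)$ disjoint dyadic intervals with lengths in $[\Delta,1]$, and each needs one feature.
- There remain $O(\Lambda w/\Delta)=O(\Lambda^2)$ intervals, which we treat next.

The logistic function is analytic and bounded by one on the strip $|\operatorname{Im}v|\le1$. Its Taylor coefficients $\beta_i$ at $v_I$ therefore satisfy $|\beta_i|\le1$. The polynomial $\sum_{i\le\lceil2\Lambda\rceil}\beta_iq^i$ has degree at most $m$ and norm at most $2$. It differs from $f$ by at most $2^{-2\Lambda}+e^{-\Lambda}\le(SN)^{-1}$.

Each cube of the partition thus contributes $O(\Lambda^2)$ to the squared norm of the coefficient vector. ∎

## B Minimax lower bound

Our bounds on total variation are uniform over mechanisms, so we may condition on the public seed. We may also assume that each message takes finitely many values. Indeed, total variation on a product space is approximated by finite unions of rectangles, and coarsening a message preserves privacy. Densities of records are taken with respect to Lebesgue measure times counting measure, which has total mass $4$.

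### B.1 Construction of the distributions

Write $x=(u,z)\in[0,1]^{d-1}\times[0,1]$. For smooth functions $b$ and $g$, let $P(b,g)$ have $\pi_0=\pi_1=1/2$ and
$$p_0=1,\qquad p_1=1+g,\qquad\eta_0=\frac38+\frac{z-1/2-\alpha}4,\qquad\eta_1=\frac58+\frac{z-1/2-b(x)}4.$$
Call $(b,g)$ *admissible* if both of the following hold.

- $b\in\mathcal H^\beta(1)$, $|b|\le1/2$, $|\partial_zb|\le1/2$, and $\{\eta_1\ge5/8\}$ has volume $1/2$.
- $g\in\mathcal H^\nu(1)$, $|g|\le1/32$ and $\int g=0$.

For such a pair, $\eta_a\in[1/8,7/8]$ and $\partial_z\eta_a\ge1/8$. Hence
$$\operatorname{vol}\{|\eta_a-t|\le v\}\le16v\quad\text{for all }t\text{ and }v>0.\tag{7}$$
The map $\tau\mapsto\mathrm{DD}(f_\tau)$ is continuous and non-increasing, and goes from $1$ to $-1$ on $[-1/2,1/2]$. So (2) has a solution there, and $P(b,g)\in\mathcal P_\nu$.

We use the following functions $b$. Fix a smooth $\chi$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Fix a smooth $\psi:\mathbb R^{d-1}\to\mathbb R^d$ supported in $(-1/2,1/2)^{d-1}$, with $\int\psi=0$ and $\psi(\bar u)=(1,\bar u)$ on the *core* $[-1/4,1/4]^{d-1}$. For a power of two $h'\le1$, divide $[0,1]^{d-1}$ into *patches* of side $h'$ with centres $u_k$. Set
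$$b(x)=\chi\Big(\frac{z-1/2}{h'}\Big)\sum_k\Big\langle\mathbf c_k,\psi\Big(\frac{u-u_k}{h'}\Big)\Big\rangle,\qquad\|\mathbf c_k\|_\infty\le c\,h'^\beta.\tag{8}$$
For small $c$, this $b$ meets the admissibility conditions. In particular $|b|\le h'/4$, so $\{\eta_1\ge5/8\}=\{z\ge1/2+b(u,1/2)\}$, which has volume $1/2$. The $k$th summand is supported in a *box* of volume $h'^d$.

**Lemma 6.** *Let $(b,\pm\lambda g)$ be admissible, with $|g|\le1$, $0<\lambda\le1/32$ and $\Gamma=\int_{\{\eta_1\ge5/8\}}g>0$. Suppose that $0\le\kappa\le\Gamma^2/1000$, and that either $\kappa\le\lambda\Gamma/10$ or $2\alpha<\lambda\Gamma$. Then no classifier is $\kappa$-optimal for both $P(b,\lambda g)$ and $P(b,-\lambda g)$.*

*Proof.* Put $r=\lambda\Gamma$ and $\tau=1/8$. Then $T_1=5/8$, $T_0=3/8$ and $\mathrm{DD}_\pm(f_\tau)=\alpha\pm r$. Moving the boundary of group $0$ by $r$ gives a classifier with disparity exactly $\alpha$ and $d_\tau=r^2/8$. Comparing with this classifier through (1), any $\kappa$-optimal $f$ satisfies
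$$d_\tau(f)+\{\alpha-\mathrm{DD}_\pm(f)\}/8\le\kappa':=\kappa+r^2/8,$$
and both terms on the left are non-negative. If $f$ is $\kappa$-optimal for both signs, it follows that
$$|\mathrm{DD}_+(f)-\mathrm{DD}_-(f)|\le\min\{2\alpha,8\kappa'\}<r.$$

On the other hand, (7) and $p_1\ge1/2$ give
$$\int|f-f_\tau|(x,1)\,dx\le\inf_{v>0}(16v+2\kappa'/v)\le12\sqrt{\kappa'}\le\Gamma/2.$$
Therefore $\mathrm{DD}_+(f)-\mathrm{DD}_-(f)=2\lambda\int f(x,1)g(x)\,dx\ge r$, a contradiction. ∎

The main work is in the next proposition. Let $J=\lceil C_J\Lambda\rceil$ for a large constant $C_J$. From here on, $\Delta$ is a free parameter of the construction.

**Proposition 7.** *There are constants $c,c_0>0$ with the following property. Suppose that*
$$0<\Delta\le c\,h^\beta/J^2,\qquad0<\lambda\le c\Delta^\nu,\qquad J^{2d+1}n_*\lambda^2\Delta^{d+1}\le c.\tag{9}$$
*Then there are a random parameter $\theta$ and admissible pairs $(b_\theta,\pm\lambda g_\theta)$, with $|g_\theta|\le1$ and $\Gamma=c_0\Delta$, such that the following holds. For every $(\epsilon,\delta)$-FDP protocol, the laws of $(\theta,Z^1,\dots,Z^S)$ under the two signs are within $1/2$ in total variation.*

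### B.2 Proof of Theorem 2

Suppose a protocol is $\kappa$-optimal with probability $0.9$, and Lemma 6 applies for every $\theta$. Given $\theta$ and the output, guess the sign $+$ if and only if the output is $\kappa$-optimal for $P(b_\theta,\lambda g_\theta)$. Each error probability is at most $0.1$, so the total variation distance is at least $0.8$. Proposition 7 therefore shows that, under (9),
$$\mathcal E(\mathcal P_\nu)\gtrsim\lambda\Delta,\qquad\text{and}\qquad\mathcal E(\mathcal P_\nu)\gtrsim\Delta^2\ \text{ if }\ c_0\lambda\Delta>2\alpha.\tag{10}$$

**Step 1: the term $(SN)^{-1/2}$, and part 3.** Take $b=0$, $g=z-1/2$ and $\lambda=(SN)^{-1/2}/32$, so that $\Gamma=1/8$. The two laws of the raw data satisfy $\mathsf H^2\le SN\lambda^2$. Lemma 6 and the same test give $\mathcal E\gtrsim\lambda$. They also give $\mathcal E\gtrsim1$ when $2\alpha<\lambda/8$.

**Step 2: the term $\alpha_\nu$.** Let $\Delta_*=n_*^{-1/(2\nu+d+1)}$. Then $\alpha_\nu=\Delta_*^{1+\nu}$ and $n_*\alpha_\nu^2\Delta_*^{d-1}=1$.

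If $\Delta_*>h^\beta$, then $\alpha_\nu\lesssim(SN)^{-1/2}$ by (5), and Step 1 suffices. Otherwise $\Delta=c\Delta_*/J^2$ and $\lambda=c\Delta^\nu$ satisfy (9), and (10) gives $\mathcal E\gtrsim_{\log}\alpha_\nu$.

**Step 3: the term $\Delta_2^2$.** Since $\alpha\ge(SN)^{-1/2}$, (5) gives $\Delta_2\lesssim h^\beta$. Take $\Delta=c'\Delta_2/J^5$ and $\lambda=3\alpha/(c_0\Delta)$. For small $c'$, the first and third conditions in (9) hold, because $5(d-1)\ge2d+1$. Note also that
$$\Delta_2=\Delta_*(\alpha_\nu/\alpha)^{2/(d-1)}.\tag{11}$$
If $C_2\Lambda^{5+5\nu}\alpha\le\alpha_\nu$ with $C_2$ large, then $\Delta_2\ge\Delta_*$ and $\lambda\le c\Delta^\nu$. So (10) gives $\mathcal E\gtrsim_{\log}\Delta_2^2$.

If $\nu=1$ and this condition on $\alpha$ fails, (11) gives $\Delta_2^2\lesssim_{\log}\Delta_1^2=\alpha_1$. Thus part 2 follows from part 1.

**Step 4: the term $\rho^2$.** Choose a power of two $h'\le1$ such that $h'^\beta\asymp\rho$ and
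$$\min\{SNh'^{2\beta+d},\ SN^2\epsilon^2h'^{2\beta+2d}\}\le1.$$
Take $g=0$ and $\mathbf c_k=(c\varsigma_kh'^\beta,0,\dots,0)$ in (8), with independent uniform signs $\varsigma_k$.

Flipping one sign changes the record density by $O(ch'^\beta)$ on one box. By the $\chi^2$ bound for the raw data and by Lemma 8 below, the squared Hellinger distance between the laws of the messages is at most
$$C\min\{c^2SNh'^{2\beta+d},\ c^2SN^2\epsilon^2h'^{2\beta+2d}+cSN\delta\}.$$
This is at most $1/100$ for small $c$. By Fact 5, any estimator gets at least a quarter of the signs wrong with probability greater than $1/4$.

Let $E_k$ be the product of the core of patch $k$ with $\{|z-1/2|\le ch'^\beta/2\}$. On $E_k$, the function $\eta_1-5/8$ has sign $-\varsigma_k$ and magnitude at least $ch'^\beta/8$. Given the output $f$, estimate $\varsigma_k$ by $+1$ if the average of $f(\cdot,1)$ over $E_k$ is below $1/2$, and by $-1$ otherwise.

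Each error contributes a constant multiple of $h'^{2\beta+d-1}$ to $d_{1/8}(f)$, and there are $h'^{1-d}$ patches. Here $\mathrm{DD}(f_{1/8})=\alpha$, so (1) gives $R(f)-R_\alpha^*\ge d_{1/8}(f)$ whenever $f$ meets the constraint. Hence $\mathcal E\gtrsim h'^{2\beta}\asymp\rho^2$. ∎

### B.3 Proof of Proposition 7

**Step 1: the prior.** Use $K=h^{1-d}$ patches of side $h$. Put $L=c_1h^\beta/(J^2\Delta)$, where $c_1$ is a small constant chosen before $c$. Taking $c\le c_1$ ensures $L\ge1$. The parameters $\theta_k=(\sigma_k,o_k,j_k)$ are independent across patches, with independent components:

- the slope $\sigma_k$ is uniform on $[-L,L]^{d-1}$;
- the offset $o_k$ is a sum of $J$ independent variables, each uniform on $[-2L,2L]$;
- the phase $j_k$ is binomial with parameters $J$ and $1/2$.

Let $b_\theta$ be given by (8) with $\mathbf c_k=\Delta(o_k,\sigma_k)$. Then $\|\mathbf c_k\|_\infty\le2c_1h^\beta/J$.

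Fix a smooth non-zero $\chi_0$ supported in the core, with values in $[0,1]$. Fix a smooth $\phi_0$ supported in $(-1/2,1/2)$, with $|\phi_0|\le1$, vanishing moments of orders $0,\dots,d$, and $\int_0^\infty\phi_0>0$. A multiple of the $(d+1)$th derivative of a suitable bump will do. Let
$$\phi(v)=\sum_{i=0}^J(-1)^i\phi_0(v+i).$$
On patch $k$, use the coordinates
$$\bar u=(u-u_k)/h,\qquad v=(z-1/2)/\Delta,\qquad v'=v-\langle\sigma_k,\bar u\rangle-o_k,$$
and define
$$g_k(x)=(-1)^{j_k}\chi_0(\bar u)\,\phi(v'-j_k),\qquad g_\theta=\sum_kg_k.$$

On the support of $g_k$ we have $|v|\le CJL$. Hence $|z-1/2|\le h/4$ and $\eta_1=5/8+\Delta v'/4$ there. The summand of $g_k$ with $i=j_k$ is $\chi_0(\bar u)\phi_0(v')$. Every other summand lies on one side of $v'=0$ and integrates to zero. Therefore $\int g_k=0$ and $\Gamma=c_0\Delta$, where $c_0=\int\chi_0\cdot\int_0^\infty\phi_0$.

Since $L/h\le1/\Delta$, the derivatives of $g_\theta$ of order $i$ are $O(\Delta^{-i})$. By (9), the pairs $(b_\theta,\pm\lambda g_\theta)$ are admissible.

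**Step 2: separating the boundary from the ridge.** Let $p_\theta\ge1/16$ be the record density of $P(b_\theta,0)$, and put
$$G_k(x,a,y)=\tfrac12\mathbb 1\{a=1\}\,g_k(x)\,\eta_1(x)^y\{1-\eta_1(x)\}^{1-y}.$$
The function $G_k$ depends on $\theta$ only through $\theta_k$, and $\|G_k\|_1\lesssim J\Delta h^{d-1}$. The record density under the sign $\pm$ is
$$\Big(p_\theta-\frac1{32}\Big)+\Big(\frac1{32}\pm\lambda\sum_kG_k\Big).$$
Both brackets are at least $1/64$. Tag each record $0$ or $1$ according to whether it is drawn from the first bracket or the second.

For one server, let $W$ consist of all its tags and the values of its records tagged $0$. Three properties hold.

- The law of $(\theta,W)$ does not depend on the sign.
- Given $W$, the $\theta_k$ are independent, since the likelihood of each record involves only one patch.
- Given $(\theta,W)$, the records tagged $1$ are independent with density $1/4\pm8\lambda\sum_kG_k$.

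Let $m^\pm_{\theta,W}$ be the law of the server's message given $(\theta,W)$, and let $\bar m_W^\pm=\mathbb E(m^\pm_{\theta,W}\mid W)$. Servers are independent given $\theta$. By Fact 3, the squared total variation distance in the proposition is at most the sum over servers of
$$
\mathbb E\,\mathsf H^2(m^+_{\theta,W},m^-_{\theta,W})\le3\,\mathbb E\,\mathsf H^2(\bar m_W^+,\bar m_W^-)+3\sum_\pm\mathbb E\,\mathsf H^2(m^\pm_{\theta,W},\bar m^\pm_W).\tag{12}
$$
The first expectation on the right is the squared Hellinger distance between the two laws of $(W,Z)$. By data processing and Lemma 9 below, it is at most $K2^{1-J}$.

**Step 3: one patch at a time.** Fix the sign and drop it from the notation. Let $m^{(k)}_{\theta,W}$ be the law of the message when $G_k$ is deleted from the density of the records tagged $1$. For fixed $W$, this law does not depend on $\theta_k$. Convexity of $\mathsf H^2$, followed by the Efron–Stein inequality conditionally on $W$, gives
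$$
\mathbb E\,\mathsf H^2(m_{\theta,W},\bar m_W)\le2\,\mathbb E\sum_{\mathsf z}\operatorname{Var}\Big(\sqrt{m_{\theta,W}(\mathsf z)}\,\Big|\,W\Big)\le2\sum_k\mathbb E\,\mathsf H^2(m_{\theta,W},m^{(k)}_{\theta,W}),
$$
where $\mathsf z$ ranges over the possible messages.

Apply Lemma 8 with the records tagged $0$ held fixed, and then average over $(\theta,W)$. The $k$th summand is at most
$$64\lambda^2N\sum_{i=1}^N\int_0^1\mathbb E_t\langle q_{i,Z,D},G_k\rangle^2\,dt+CN\delta\lambda J\Delta h^{d-1}.\tag{13}$$
Under $\mathbb E_t$, the parameter $\theta$ follows the prior. Given $\theta$, the records in $D$ are independent with density $p_\theta\pm\lambda(tG_k+\sum_{l\ne k}G_l)$.

**Step 4: one server cannot locate the ridge.** Fix $t$ and the parameters of the other patches. Let $P^\circ$ be the record law obtained by deleting both $G_k$ and the $k$th summand of $b_\theta$. It does not depend on $\theta_k$.

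The record density in (13) is $1+\zeta$ times that of $P^\circ$. Here $\mathbb E^\circ\zeta=0$, the function $\zeta$ vanishes outside box $k$, and
$$|\zeta|\le C(JL\Delta+\lambda)\le Cc_1h^\beta/J.$$
Let $\mathcal L$ be the product of $1+\zeta$ over the $N$ records. We use $e^v\le1+v+v^2$ for $|v|\le1$, and $Nh^{2\beta+d}\le1$. For small $c_1$,
$$\mathbb E_t(\mathcal L^J\mid\theta)=\{\mathbb E^\circ(1+\zeta)^{J+1}\}^N\le\exp\{N(J+1)^2\,\mathbb E^\circ\zeta^2\}\le e.$$
Thus $\mathcal L>e$ with probability at most $e^{1-J}$.

On the event $\mathcal L\le e$, change measure to $P^\circ$. Under this law, $(D,Z)$ is independent of $\theta_k$, and hence so is the function $q_{i,Z,D}$. Lemma 10 below gives
$$
\mathbb E_t\langle q_{i,Z,D},G_k\rangle^2\le e\sup_{|q|\le2\epsilon}\mathbb E_{\theta_k}\langle q,G_k\rangle^2+Ce^{-J}(\epsilon J\Delta h^{d-1})^2\lesssim(\epsilon\Delta h^{d-1})^2(J^3L^{1-d}+J^2e^{-J}).
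$$

**Step 5: combining the bounds.** Sum over $i$, the $K$ patches and the $S$ servers. We have
$$SN^2\epsilon^2h^{d-1}L^{1-d}\asymp n_*(J^2\Delta)^{d-1}.$$
Since also $J\Delta\le1$, the sum of (12) over servers is at most a constant multiple of
$$J^{2d+1}n_*\lambda^2\Delta^{d+1}+SN^2e^{-J}+SN\delta\lambda+SK2^{-J}.$$
Finally, $K\lesssim N$ and $SN\delta\le1$. The bound is below $1/4$ when $c$ is small and $C_J$ is large. ∎

#### B.3.1 Upper bound on the information in a private message

**Lemma 8.** *Let $\mathsf Q$ be an $(\epsilon,\delta)$-private mechanism on $N$ records, with finitely many outputs and $\epsilon\le1$. There are functions $q_{i,\mathsf z,D}$ of a record, determined by $\mathsf Q$ and bounded by $2\epsilon$, with the following property.*

*Hold some records fixed, and let the others be independent with a positive density $\mu+tG$, for $t\in[0,1]$. Then the law $m_t$ of the output $Z$ satisfies*
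$$\mathsf H^2(m_0,m_1)\le N\sum_{i=1}^N\int_0^1\mathbb E_t\langle q_{i,Z,D},G\rangle^2\,dt+9N\delta\|G\|_1 .$$

*Proof.* Let $D^{i,\xi}$ be $D$ with its $i$th record replaced by $\xi$. Define $q$ so that $\mathsf Q(\mathsf z\mid D)\{1+q_{i,\mathsf z,D}(\xi)\}$ is the projection of $\mathsf Q(\mathsf z\mid D^{i,\xi})$ onto
$$[e^{-\epsilon}\mathsf Q(\mathsf z\mid D),\ e^{\epsilon}\mathsf Q(\mathsf z\mid D)],$$
with $q=0$ when $\mathsf Q(\mathsf z\mid D)=0$. Then $|q|\le2\epsilon$. By privacy, the absolute projection errors sum over $\mathsf z$ to at most $2\delta$.

Let $\mathcal I$ index the random records. Since $\int G=0$,
$$\partial_tm_t(\mathsf z)=\sum_{i\in\mathcal I}\mathbb E_t\int\{\mathsf Q(\mathsf z\mid D^{i,\xi})-\mathsf Q(\mathsf z\mid D)\}G(\xi)\,d\xi=A_t(\mathsf z)+E_t(\mathsf z),$$
where
$$A_t(\mathsf z)=\sum_{i\in\mathcal I}\mathbb E_t\{\mathsf Q(\mathsf z\mid D)\langle q_{i,\mathsf z,D},G\rangle\},\qquad\sum_{\mathsf z}|E_t(\mathsf z)|\le2N\delta\|G\|_1.$$
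By the Cauchy–Schwarz inequality,
$$\sum_{\mathsf z}A_t^2/m_t\le N\sum_i\mathbb E_t\langle q_{i,Z,D},G\rangle^2.$$
Put $\bar E=\int_0^1|E_t|\,dt$. For each output of positive probability,
$$|\sqrt{m_1}-\sqrt{m_0}|\le\sqrt{\bar E}+\Big|\sqrt{m_1+\bar E}-\sqrt{m_0+\bar E}\Big|\le\frac32\sqrt{\bar E}+\frac12\int_0^1\frac{|A_t|}{\sqrt{m_t}}\,dt.$$
Squaring and summing over $\mathsf z$ proves the claim. ∎

#### B.3.2 Upper bound on the distance between the mixtures

**Lemma 9.** *After averaging over $\theta$, the laws of one server's tagged sample under the two signs are within $K2^{1-J}$ in $L_1$.*

*Proof.* Flip the sign one patch at a time. It suffices to bound the effect of one flip by $2^{1-J}$, with $\sigma_k$ and the parameters and signs of all other patches held fixed.

Let $F(o,\mathsf c,\varsigma)$ be the density of the tagged sample when the boundary on patch $k$ has offset $o$ and the density perturbation on that patch is
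$$\varsigma\lambda\chi_0(\bar u)\,\phi(v-\langle\sigma_k,\bar u\rangle-\mathsf c).$$
We need only $|o|,|\mathsf c|\le3JL$. In this range the tagged record densities are still at least $1/64$.

Let $\omega$ be the density of $o_k$. Substituting $\mathsf c=o_k+j_k$, the two mixtures are
$$2^{-J}\int\sum_{j=0}^J\binom Jj\omega(\mathsf c-j)\,F\big(\mathsf c-j,\mathsf c,\pm(-1)^j\big)\,d\mathsf c.$$
Let $\nabla$ be the backward difference of step one in $o$. The difference of the mixtures is
$$2^{-J}\int\nabla^J\big[\omega(o)\{F(o,\mathsf c,1)-F(o,\mathsf c,-1)\}\big]\Big|_{o=\mathsf c}\,d\mathsf c.\tag{14}$$

The density $\omega$ is a convolution of $J$ uniform densities on intervals of length $4L$. Hence $\|\nabla^i\omega\|_1\le(2L)^{-i}\le2^{-i}$ for $i\le J$.

For fixed $(\mathsf c,\varsigma)$, the density of one tagged record is affine in $o$. Its score has mean zero, is $O(\Delta)$, and vanishes outside box $k$. So its variance is $V\lesssim\Delta^2h^d$.

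The ratio $\partial_o^iF/F$ is $i!$ times the $i$th elementary symmetric polynomial of the $N$ independent scores. The terms of this polynomial are orthogonal. For $i\le J$, it follows that
$$\|\partial_o^iF\|_1\le i!\Big\{\binom NiV^i\Big\}^{1/2}\le(JNV)^{i/2}\le2^{-i},$$
where the last step uses $\Delta\le ch^\beta/J^2$. The difference $\nabla^iF$ is an average of $\partial_o^iF$, so it obeys the same bound.

The discrete Leibniz rule reads
$$\nabla^J(\omega F)(o)=\sum_i\binom Ji(\nabla^{J-i}\omega)(o-i)\,\nabla^iF(o).$$
The $L_1$-norm of (14) is therefore at most $2^{1-J}\sum_i\binom Ji2^{-(J-i)}2^{-i}=2^{1-J}$. ∎

#### B.3.3 Upper bound on the correlation with a random ridge

The Fourier calculation in the next proof is the one behind the Parseval identity for ridgelets (Candès, 1999).

**Lemma 10.** *For every fixed bounded function $q$ of a record,*
$$\mathbb E_{\theta_k}\langle q,G_k\rangle^2\lesssim\|q\|_\infty^2(\Delta h^{d-1})^2J^3L^{1-d}.$$

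*Proof.* Fix $j_k=j$. Then $\langle q,G_k\rangle$ is a sum of two terms, one for each label $y$. Each equals $\Delta h^{d-1}/2$ times
$$\mathcal T(\sigma,o)=\iint\widetilde q(\bar u,v)\,\varphi(v-\langle\sigma,\bar u\rangle-o)\,d\bar u\,dv,$$
evaluated at $(\sigma_k,o_k)$. Here $\widetilde q=q(x,1,y)\chi_0(\bar u)\mathbb 1\{|v|\le CJL\}$, so that $\|\widetilde q\|_2^2\lesssim JL\|q\|_\infty^2$. The function $\varphi(v)$ is $(-1)^j\phi(v-j)$ multiplied by $5/8+\Delta v/4$ or by $3/8-\Delta v/4$.

Since $J\Delta\le1$, the function $\varphi$ is a sum of $J+1$ translates of linear combinations of $\phi_0(v)$ and $v\phi_0(v)$ with bounded coefficients. The vanishing moments give $|\widehat\varphi(\xi)|\lesssim J\min\{1,|\xi|^d\}$.

The Fourier transform of $\mathcal T$ in $o$ is $\overline{\widehat\varphi(\xi)}\,\widehat{\widetilde q}(-\xi\sigma,\xi)$. Apply Plancherel's theorem and substitute $\sigma'=-\xi\sigma$ to obtain
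$$\iint\mathcal T^2\,d\sigma\,do\lesssim\sup_{\xi\ne0}\frac{|\widehat\varphi(\xi)|^2}{|\xi|^{d-1}}\,\|\widetilde q\|_2^2\lesssim J^3L\|q\|_\infty^2.$$
The prior density of $(\sigma_k,o_k)$ is at most $L^{-d}$, which completes the proof. ∎

## C Additional background

The following facts are standard; see Dwork et al. (2006), Tsybakov (2009) and Boucheron et al. (2013).

**Fact 1** (Laplace mechanism). If changing one record changes a vector by at most $C$ in $\ell_1$-norm, then adding independent Laplace noise of scale $C/\epsilon$ to its entries is $(\epsilon,0)$-private.

**Fact 2** (Laplace tails). For independent standard Laplace variables $\xi_i$, a fixed vector $\mathbf c$ and $t\ge1$,
$$\mathbb P\Big(\Big|\sum_ic_i\xi_i\Big|>Ct\|\mathbf c\|_2\Big)\le2e^{-t}.$$

**Fact 3** (Hellinger distance). Total variation is at most $\mathsf H$. The square $\mathsf H^2$ is at most both the $L_1$ distance and the $\chi^2$ divergence. It is convex, subadditive over products, and does not increase under a Markov kernel.

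**Fact 4** (Efron–Stein inequality). If $\theta_1,\dots,\theta_K$ are independent and $F_k(\theta)$ does not depend on $\theta_k$, then $\operatorname{Var}F(\theta)\le\sum_k\mathbb E\{F(\theta)-F_k(\theta)\}^2$.

**Fact 5** (Assouad's lemma). Consider laws indexed by $\{-1,1\}^K$, such that laws whose indices differ in one coordinate are within $1/10$ in total variation. Under the uniform prior, every estimator gets at least $0.45K$ coordinates wrong in expectation.
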